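# One ultrasound pulse determines the shape of an acoustic lens

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether two different acoustic lenses can generate the same pressure in the focal region. The pressure obeys Westervelt's equation, with coefficients that jump across the lens surface. The answer depends on the relaxation rate $c^2/b$. If the lens has a smaller rate than the fluid, then one pulse with a sufficiently flat onset, recorded on any open set for any length of time, determines a Lipschitz lens of arbitrary shape. The lens material may be unknown, anisotropic and merely measurable. If the lens has the larger rate, the same holds for connected lenses with continuous boundary in the beam of a flat transducer. For equal rates the statement is false in this generality. As a consequence, the pressure-tracking functional with an attainable target has only one global minimizer.

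## 1. Introduction

Lenses for high-intensity ultrasound can be designed by prescribing the pressure near the focus and adjusting the lens until the computed pressure matches it. Muhr, Nikolić, Wohlmuth and Wunderlich [18] carried this out for Westervelt's equation; see [9, 19] for related analysis. They validate their algorithm by generating the target pressure with a known lens and trying to recover that lens. In one experiment the algorithm stops at a different shape. This raises a question that precedes any algorithm: does the focal pressure from one excitation determine the lens at all?

Results on penetrable inclusions usually trade the amount of data against assumptions on the shape. One electrostatic measurement determines convex polyhedra under additional geometric conditions [8]. General inclusions in a heat conductor are determined by all boundary measurements [7], and the enclosure method extracts quantities such as their depth from finite-time data [11].

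For Westervelt's equation, coefficients have been recovered from full boundary maps [1, 2]. With few excitations, linearized uniqueness is proved in [13, 14], and [14] reconstructs inclusions in the nonlinearity coefficient numerically. The single-measurement theorems for linear strongly damped waves in [16, 20] use an input that runs through infinitely many spatial profiles. A transducer of the kind modeled in [18] has only one profile.

We show that one profile is enough, because of a particular feature of the lens model. Both the sound speed $c$ and the diffusivity $b$ jump at the interface, so the Laplace transformed equation has the principal coefficient $c^2+bs$. This coefficient vanishes at $s=-c^2/b$, which in general is a different point for each material. If it vanishes first in the lens, the lens turns into a sound-hard obstacle. If it vanishes first in the fluid, the lens turns into a region that is crossed in no time. In both limits the shape can be identified without knowing the interior of the lens, and without smoothness of its surface.

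The closest earlier idea known to us is due to Ammari and Triki [4]. In linear impedance tomography, they pass from one current at many frequencies to the limit of a perfect conductor, and so determine a smooth homogeneous inclusion. Here the lens and its material are rough. Moreover, the equation is nonlinear and is observed only for a finite time, so no frequency response is given. We prove that a single flat onset nevertheless determines the linear frequency response exactly.

Section 2 fixes the model and the question. In Section 3 we recover the frequency response. Section 4 treats the two limits and contains the main result, Theorem 4.4, followed by a counterexample for equal rates.

## 2. Problem setting

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain. Its boundary consists of a relatively open part $\Gamma_n$ carrying the transducer and an absorbing part $\Gamma_a=\partial\Omega\setminus\Gamma_n$. The fluid has known constants $c_f,b_f>0$ and $k_f\in\mathbb R$, and its *relaxation rate* is $r_f=c_f^2/b_f$. We fix a compact design region $K\subset\Omega$ with $\Omega\setminus K$ connected, and a nonempty open set $D\subset\Omega\setminus K$ in which the pressure is recorded.

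A *lens* is a nonempty open set $L$ with $\overline L\subset K$ such that the fluid region $F=\Omega\setminus\overline L$ is connected. Near each boundary point, $L$ is required to be the subgraph of a continuous function in suitable coordinates. We call the lens Lipschitz if these functions can be chosen Lipschitz.

The material of the lens is described by

- a constant relaxation rate $r_l>0$,
- a bounded, measurable, symmetric and uniformly positive definite matrix field $b_l$ on $L$,
- a function $k_l\in L^\infty(L)$.

We let $(r,b,k)$ equal $(r_l,b_l,k_l)$ in $L$ and $(r_f,b_fI,k_f)$ in $F$, and we put $c^2=rb$. The setting of [18] is the case of constant scalar coefficients.

The pressure solves

$$
\begin{cases}
\ddot u-\operatorname{div}(c^2\nabla u+b\nabla\dot u)=k\,(u^2)_{tt}&\text{in }\Omega\times(0,T),\\
\partial_nu=h(t)\psi(x)&\text{on }\Gamma_n,\\
\dot u+c_f\,\partial_nu=0&\text{on }\Gamma_a,\\
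(u,\dot u)|_{t=0}=(0,0).
\end{cases}\tag{1}
$$

The divergence form contains the transmission conditions. The pulse $h\in L^2(0,T)$ and the profile $\psi\in L^\infty(\Gamma_n)$ are real and nonzero. On $V=H^1(\Omega)$ we define

$$
\begin{aligned}
\mathcal M(v,\phi)&=\int_\Omega v\phi+\frac{b_f}{c_f}\int_{\Gamma_a}v\phi,&
\mathcal A(v,\phi)&=\int_\Omega rb\nabla v\cdot\nabla\phi,\\
\mathcal B(v,\phi)&=\int_\Omega b\nabla v\cdot\nabla\phi+c_f\int_{\Gamma_a}v\phi,&
\ell(\phi)&=\int_{\Gamma_n}\psi\phi .
\end{aligned}
$$

Set $U=\int_0^tu$ and $f=b_fh+c_f^2\int_0^th$. After one integration in time, the weak form of (1) reads

$$
\mathcal M(\dot u,\phi)+\mathcal B(u,\phi)+\mathcal A(U,\phi)=\int_\Omega k\,(u^2)_t\,\phi+f\,\ell(\phi)\qquad(\phi\in V).\tag{2}
$$

A *solution* is a bounded function $u\in L^2(0,T;V)$ with $\|2ku\|_{L^\infty}<1$ that satisfies (2) for almost every $t$. We require that $u$ and its trace on $\Gamma_a$ are $H^1$ in time with values in $L^2$ and vanish at $t=0$.

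We will repeatedly use the trace inequality

$$
\|y\|_{L^2(\partial\Omega)}^2\le C\|y\|_{L^2(\Omega)}\|y\|_V.\tag{3}
$$

### 2.1. On the solvability of (2)

The states provided by the well-posedness assumption in [18] are solutions in this sense. Since our results allow arbitrarily small $T$, the following existence statement is sufficient for them to apply.

**Proposition 1.** *Let $h\in H^2(0,1)$ with $h(0)=\dot h(0)=0$. For every lens, (2) has a solution on some interval $(0,T)$.*

*Proof.* Let $T\le1$. In the weak form of (1), replace $k(u^2)_{tt}$ by a given $g\in L^2(0,T;L^2(\Omega))$. We claim that the solution of this linear problem satisfies

$$
\|u\|_{\mathcal W}:=\Big(\int_0^T\mathcal M(\ddot u,\ddot u)\Big)^{1/2}+\|\dot u\|_{L^\infty V}+\|u\|_{L^\infty L^\infty}\le C\big(\|g\|_{L^2L^2}+\|h\|_{H^2(0,T)}\big),
$$

with $C$ independent of $T$. For the first two terms, test the Galerkin equations with $\ddot u$, integrate $\mathcal A(u,\ddot u)$ and $\dot f\ell(\ddot u)$ by parts in time, and apply Gronwall's lemma.

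For the third term we use the Morrey estimate of [10]. There is $\omega\in(d-2,2d/3]$ such that, for $X,X_0$ in the Morrey space $L^{2,\omega}(\Omega)$, the solution $y\in V$ of

$$
\int_\Omega(b\nabla y\cdot\nabla\phi+y\phi)=\int_\Omega(X\cdot\nabla\phi+X_0\phi)\qquad(\phi\in V)
$$

belongs to $Y=\{y\in V:\nabla y\in L^{2,\omega}\}\hookrightarrow L^\infty(\Omega)$ and depends continuously on the data. Volume data in $L^2(\Omega)$ and boundary data in $L^4(\partial\Omega)$ are admissible. Indeed, they act boundedly on $W^{1,6/5}(\Omega)$, so they are represented by $X,X_0\in L^6\subset L^{2,\omega}$.

The integrated linear equation therefore has the form $u=y-\mathcal S\int_0^tu$, where $y$ is controlled in $L^\infty(0,T;Y)$ and $\mathcal S$ is bounded on both $V$ and $Y$. The Neumann series of this Volterra equation proves the claim.

Finally, $\|2k(\dot u\dot v+u\ddot v)\|_{L^2L^2}\le C\|u\|_{\mathcal W}\|v\|_{\mathcal W}$, and $\|h\|_{H^2(0,T)}\to0$ as $T\to0$. The contraction principle in a small ball gives the solution. ∎

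### 2.2. The identification problem

The design problem in [18] is to minimize

$$
J(L)=\int_0^T\!\!\int_D(u-u_d)^2\,dx\,dt.
$$

If $u_d$ is generated by a lens, then the global minimizers are the lenses that generate the same pressure in $D\times(0,T)$. We therefore compare two lenses $L_1,L_2$, with rates $r_1,r_2$ and possibly different materials. The index $j\in\{1,2\}$ marks the quantities belonging to $L_j$.

**Assumption 1.** The pulse $h$ is positive and nondecreasing on some interval $(0,t_0]$, and
$$\liminf_{t\downarrow0}\,t\log h(t)=-\infty.$$

We call the two lenses *indistinguishable* if one of the following holds.

- **(a)** The pulse satisfies Assumption 1, and there are corresponding solutions with $u_1=u_2$ in $D\times(0,T)$.
- **(b)** The pulse $h\ne0$ is arbitrary, and for some sequence $\varepsilon_n\downarrow0$ there are solutions for the pulses $\varepsilon_nh$ that agree in $D\times(0,T)$.

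**Remark 1.** Case (a) is a single measurement, with no condition on $h$ after time $t_0$. The tone burst $e^{-(\omega t/8)^2}\sin\omega t$ of [18] satisfies Assumption 1 after multiplication by $e^{-(\epsilon/t)^2}$, however small $\epsilon>0$ is. For the linear model $k\equiv0$, case (b) is also a single measurement, by scaling.

Throughout, $G$ denotes the component of $F_1\cap F_2$ that contains $\Omega\setminus K$.

## 3. The transfer function

For $s\in\mathbb C$, let $Q_s=s^2\mathcal M+s\mathcal B+\mathcal A$, extended bilinearly to complex functions and viewed as an operator $V\to V^\star$. Explicitly,

$$
Q_s(v,\phi)=\int_\Omega\big((s+r)\,b\nabla v\cdot\nabla\phi+s^2v\phi\big)+\frac{s\,b_f(s+r_f)}{c_f}\int_{\Gamma_a}v\phi.\tag{4}
$$

We call $v(s)=Q_s^{-1}\ell$ the *transfer function* of the lens. Put

$$r_*=\min(r_1,r_2,r_f),\qquad r^*=\max(r_1,r_2,r_f),\qquad R=1+\sqrt{r^*}.$$

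**Lemma 3.1.** *For either lens, $Q_s^{-1}$ is meromorphic in $\operatorname{Re}s>-r_*$. The map $z\mapsto Q_{z^2}^{-1}$ is holomorphic and bounded in $\operatorname{Re}z\ge R$.*

*Proof.* For $\operatorname{Re}s>-r_*$, the operator (4) is a compact perturbation of a coercive one, and for $s>0$ it is coercive. The analytic Fredholm theorem gives the first assertion.

Let $\operatorname{Re}z\ge R$. Since $0\le\mathcal A(v,\bar v)\le r^*\mathcal B(v,\bar v)$ and $R-r^*/R\ge1$,

$$
\operatorname{Re}\big(z^{-3}Q_{z^2}(v,\bar v)\big)\ge R\,\mathcal M(v,\bar v)+\frac{R-r^*/R}{|z|^2}\,\mathcal B(v,\bar v)\ge\frac{\|v\|_V^2}{C|z|^2}.
$$

The Lax–Milgram lemma yields $\|Q_{z^2}^{-1}\|\le C/|z|$. ∎

### 3.1. Two auxiliary results

The first result is a classical consequence of the two-constants theorem.

**Lemma 3.2.** *Let $P\not\equiv0$ be bounded and holomorphic in $\operatorname{Re}z>R$, and let $\lambda>1$. There is $C$ such that $\max_{[x,\lambda x]}|P|\ge e^{-Cx}$ for all large $x$.*

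*Proof.* Normalize so that $|P|\le1$, and choose a real $z_0>R$ with $P(z_0)\neq0$. Fix $\lambda'\in(1,\lambda)$. Let $\varpi$ be the harmonic measure of the segment $[1,\lambda']$ in the right half-plane with this segment removed. By Hopf's lemma, $\varpi(t)\ge t/C$ for small $t>0$.

We apply the two-constants theorem to $\zeta\mapsto P(R+x\zeta)$ at $\zeta=(z_0-R)/x$. For large $x$ we have $R+x[1,\lambda']\subset[x,\lambda x]$, and so

$$
\log|P(z_0)|\le\frac{z_0-R}{Cx}\,\log\max_{[x,\lambda x]}|P|.\qquad∎
$$

The second result compares the nonlinear pressure with the transfer function. As in the enclosure method [11], we use the truncated transform $\hat u(s)=\int_0^{t_0}e^{-st}u(t)\,dt$, where $0<t_0\le T$. Let $m(t)=\|h\|_{L^2(0,t)}$.

**Lemma 3.3.** *Every solution satisfies, for real $s\ge R^2$,*

$$
\|\hat u(s)-s\hat f(s)\,v(s)\|_V\le Cs^3\sup_{0<t\le t_0}e^{-st}m(t)^2+Cs\,e^{-st_0}m(t_0),\tag{5}
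$$

*where $C$ is independent of $h$, $u$ and $s$.*

*Proof.* Testing (2) with $u$ gives

$$
\frac d{dt}\Big(\frac12\mathcal M(u,u)-\frac23\int_\Omega ku^3+\frac12\mathcal A(U,U)\Big)+\mathcal B(u,u)=f\,\ell(u).
$$

Since $|\frac23ku^3|\le\frac13u^2$, Young's inequality and Gronwall's lemma yield

$$
\mathcal M(u,u)(t)+\mathcal A(U,U)(t)+\int_0^t\|u\|_V^2\le Cm(t)^2.\tag{6}
$$

Next we multiply (2) by $se^{-st}$ and integrate over $(0,t_0)$:

$$
Q_s(\hat u,\phi)=s\hat f\,\ell(\phi)+s^2\!\int_\Omega k\,\widehat{u^2}\,\phi
+e^{-st_0}\Big[\mathcal A(U,\phi)-s\mathcal M(u,\phi)+s\!\int_\Omega ku^2\phi\Big]_{t=t_0}.
$$

By (6) and $|ku|\le\frac12$, the bracket is bounded by $Cs\,m(t_0)\|\phi\|_V$. The embedding $V\hookrightarrow L^4(\Omega)$, an integration by parts in time and (6) give

$$
\|\widehat{u^2}(s)\|_{L^2(\Omega)}\le C\int_0^{t_0}e^{-st}\|u\|_V^2\,dt\le Cs\sup_{0<t\le t_0}e^{-st}m(t)^2.
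$$

Now (5) follows from Lemma 3.1. ∎

### 3.2. Removing the nonlinearity

**Theorem 3.4.** *If the lenses are indistinguishable, then $v_1(s)=v_2(s)$ in $G$ for every real $s>-r_*$ at which both operators $Q_s$ are invertible.*

*Proof.* Fix $\zeta\in L^2(D)$ and set

$$P(z)=\int_D\big(v_1(z^2)-v_2(z^2)\big)\zeta\,dx.$$

This function is bounded and holomorphic in $\operatorname{Re}z>R$. It suffices to prove $P\equiv0$. Meromorphic continuation then gives $v_1(s)=v_2(s)$ in $D$. The difference solves $b_f(s+r_f)\Delta w=s^2w$ in the connected set $G$, so it is real analytic there and vanishes in $G$.

Suppose, then, that $P\not\equiv0$.

*Case (a).* Assumption 1 implies $h(0+)=0$, so we may decrease $t_0$ until $h\le1$ on $(0,t_0]$. Define

$$
\Theta(s)=\inf_{0<t\le t_0}\Big(t+\frac1s\log\frac1{h(t)}\Big).
$$

This function is nonincreasing and tends to $0$ as $s\to\infty$. Moreover,

$$
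\sup_{0<t\le t_0}e^{-st}h(t)=e^{-s\Theta(s)},\qquad \sup_{0<t\le t_0}e^{-st}h(t)^2=e^{-s\Theta(s/2)}.
$$

Monotonicity of $h$ gives $m(t)\le\sqrt{t_0}\,h(t)$. Also $e^{-st_0}\le h(t_0)^{-2}e^{-s\Theta(s/2)}$. Hence the right-hand side of (5) is at most $Cs^3e^{-s\Theta(s/2)}$, where $C$ now depends on $h$.

Monotonicity also gives $s\hat f(s)\ge b_fh(t)(e^{-st}-e^{-st_0})$ for every $t\le t_0$. Taking the supremum, we obtain $s\hat f(s)\ge\frac12b_fe^{-s\Theta(s)}$ for large $s$. Since $\hat u_1=\hat u_2$ in $D$, it follows that

$$
|P(\sqrt s)|\le Cs^3\exp\big(-s\,[\Theta(s/2)-\Theta(s)]\big).\tag{7}
$$

By Lemma 3.2, for every large $\sigma$ there is $s\in[\sqrt2\sigma,2\sigma]$ with $|P(\sqrt s)|\ge e^{-C\sqrt\sigma}$. For this $s$, (7) and the monotonicity of $\Theta$ imply

$$
\Theta(\sigma)-\Theta(\sqrt2\sigma)\le\Theta(s/2)-\Theta(s)\le C\sigma^{-1/2}.
$$

Summing this inequality along the sequence $2^{n/2}\sigma$, we find $C_1$ such that $\Theta(\sigma)<C_1\sigma^{-1/2}$ for all large $\sigma$.

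Given a small $t$, take $\sigma=C_1^2/t^2$. Then $\Theta(\sigma)<t$, so there is $t'<t$ with $\log(1/h(t'))<\sigma t$. Consequently $t\log h(t)\ge-C_1^2$ for all small $t$. This contradicts Assumption 1.

*Case (b).* We apply (5) with $t_0=T$ to the pulses $\varepsilon_nh$, divide by $\varepsilon_n$ and let $n\to\infty$. This gives

$$|\hat f(s)P(\sqrt s)|\le Ce^{-sT}\qquad(s>R^2).$$

Both factors are bounded and holomorphic in $\operatorname{Re}s>R^2$, and $\hat f\not\equiv0$ because $h\ne0$.

For a nonzero bounded holomorphic function $p$ in a right half-plane, the mean type $\mu=\limsup_{s\to+\infty}s^{-1}\log|p(s)|$ is the exponent in its canonical factorization [5]. In particular, mean types add under multiplication, and $e^{-\mu s}p(s)$ is bounded in the half-plane.

By Lemma 3.2, $P(\sqrt s)$ has mean type $0$. Hence $\hat f$ has mean type at most $-T$, and $e^{sT}\hat f(s)$ is bounded for $\operatorname{Re}s>R^2$. This entire function is also bounded for $\operatorname{Re}s\le R^2$ and tends to $0$ as $s\to-\infty$. Liouville's theorem gives $\hat f\equiv0$, a contradiction. ∎

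## 4. Identification of the lens

We now let $s$ decrease to $-r_*$, the first point at which the coefficient $(s+r)b$ in (4) vanishes in one of the materials.

### 4.1. Lenses with a smaller rate than the fluid

Here the limit is a Neumann problem in the fluid. We compare two such problems by a variant of Schiffer's argument for obstacles [6]. The set between two Lipschitz lenses can be very irregular, so Green's formula on it needs a justification.

We use the following theorem of Jerison and Kenig [12]; see also [22]. Let $y\in H^1(O)$ be harmonic in a bounded Lipschitz domain $O$ with connected boundary, and let its weak normal derivative belong to $L^2(\partial O)$. Then the nontangential maximal function of $\nabla y$ belongs to $L^2(\partial O)$, and the normal derivative is attained nontangentially almost everywhere.

**Lemma 4.1.** *Let $L$ be a Lipschitz lens and $\kappa>0$. Suppose that $w\in H^1(F)$ satisfies*

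$$
\int_F(\nabla w\cdot\nabla\phi+\kappa^2w\phi)=0\qquad(\phi\in H_0^1(\Omega)).\tag{8}
$$

*Then there are Lipschitz functions $\theta_\delta:\Omega\to[0,1]$, each vanishing near $\overline L$, such that $\theta_\delta\to1$ pointwise in $F$ and $\int_F|\nabla w\cdot\nabla\theta_\delta|\to0$ as $\delta\to0$.*

*Proof.* Cover $\partial L$ by finitely many coordinate cylinders in which $F=\{x_d>p_i(x')\}$, with $p_i$ Lipschitz. Choose smooth functions $\rho_i\ge0$ supported in them, with $\sum\rho_i\le1$ and with equality near $\partial L$.

Let $\chi$ be a smooth cutoff in the $i$-th cylinder, equal to $1$ near $\operatorname{supp}\rho_i$. In the fluid part of the cylinder, $\chi w$ has Laplacian in $L^2$ and weak normal derivative $w\,\partial_n\chi\in L^2$. It is therefore the sum of a Newtonian potential in $H^2_{\rm loc}(\mathbb R^d)$ and a harmonic function covered by the theorem just quoted. Since $\rho_i\partial_n\chi=0$, it follows that

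$$
(\rho_i\nabla w)(x+te_d)\cdot n(x)\to0\quad\text{in }L^2\text{ on the graph of }p_i,\quad\text{as }t\downarrow0.\tag{9}
$$

Put $\theta_{i,\delta}=\min\{1,((x_d-p_i(x'))/\delta-1)_+\}$. Its gradient is supported in the layer $\delta\le x_d-p_i(x')\le2\delta$, is parallel to $n(x',p_i(x'))$, and has length at most $C/\delta$. By (9), $\int\rho_i|\nabla w\cdot\nabla\theta_{i,\delta}|\to0$.

Define $\theta_\delta=1-\sum_i\rho_i(1-\theta_{i,\delta})$ in $F$ and $\theta_\delta=0$ in $\overline L$. The remaining terms $(1-\theta_{i,\delta})\nabla\rho_i$ of its gradient are bounded and supported in layers whose volume tends to zero. ∎

**Proposition 2.** *Let $L_1,L_2$ be indistinguishable Lipschitz lenses with $\min(r_1,r_2)<r_f$. Then $r_1=r_2$ and $L_1=L_2$.*

*Proof.* We may assume $r_1\le r_2$, so that $r_*=r_1<r_f$.

*Step 1: the limit problem.* Choose real $s_n\downarrow-r_1$ at which both operators are invertible. The absorbing term in (4) has the unfavorable sign for $-r_f<s<0$, so we normalize:

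$$
N_n=1+\|v_1(s_n)\|_{L^2(\Omega\setminus K)},\qquad w_{j,n}=v_j(s_n)/N_n.
$$

By Theorem 3.4, $w_{1,n}=w_{2,n}$ in $G$. Both functions have norm at most $1$ in $L^2(\Omega\setminus K)$. Applying (3) after a cutoff near $\partial\Omega$, we get $\|w_{j,n}\|^2_{L^2(\partial\Omega)}\le C\|w_{j,n}\|_{H^1(F_j)}$. Testing the equation with $w_{j,n}$ then gives

$$
\|w_{j,n}\|^2_{H^1(F_j)}+\|w_{j,n}\|^2_{L^2(\Omega)}+(s_n+r_j)\|\nabla w_{j,n}\|^2_{L^2(L_j)}\le C.\tag{10}
$$

Along a subsequence, $w_{j,n}\rightharpoonup w_j$ in $L^2(\Omega)$ and in $H^1(F_j)$, and $1/N_n\to\beta$. We have $w_1=w_2$ in $G$, and Rellich's theorem gives

$$
\beta+\|w_j\|_{L^2(\Omega\setminus K)}=1.\tag{11}
$$

Let $j$ be an index with $r_j=r_1$. By (10), the gradient term over $L_j$ disappears in the limit. With $a=b_f(r_f-r_1)>0$, we obtain

$$
a\int_{F_j}\nabla w_j\cdot\nabla\phi+r_1^2\int_\Omega w_j\phi-\frac{r_1a}{c_f}\int_{\Gamma_a}w_j\phi=\beta\,\ell(\phi)\qquad(\phi\in V).\tag{12}
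$$

Test functions supported in $L_j$ show that $w_j=0$ there. Thus $w_j$ satisfies (8) with $\kappa^2=r_1^2/a$. Also $w_j\not\equiv0$ in $F_j$, since otherwise (11) and (12) would give $\ell=0$.

*Step 2: the rates agree.* Differentiating $Q_sv(s)=\ell$ and using symmetry, we find

$$
\frac d{ds}\ell(v(s))=-(2s\mathcal M+\mathcal B)(v(s),v(s)).
$$

By Theorem 3.4, the left-hand side is the same for both lenses. Hence

$$
\mathcal B_1(w_{1,n},w_{1,n})=\mathcal B_2(w_{2,n},w_{2,n})+2s_n\big[\mathcal M(w_{2,n},w_{2,n})-\mathcal M(w_{1,n},w_{1,n})\big].
$$

Suppose $r_2>r_1$. Then (10) bounds the right-hand side, and so $w_1\in H^1(\Omega)$. Since $w_1=0$ in $L_1$, equation (12) says that $\Delta w_1=\kappa^2w_1$ in all of $\Omega$. Analyticity forces $w_1\equiv0$, contrary to Step 1. Therefore $r_2=r_1$, and Step 1 applies to both lenses.

*Step 3: the shapes agree.* Let $\theta^j_\delta$ be the cutoffs of Lemma 4.1 for $w_j$, and let $\phi\in C_c^\infty(\Omega)$. The function $\chi_G\,\theta^1_\delta\theta^2_\delta\,\phi$ is Lipschitz with compact support in $G$, so it is a test function for $w_1$. Because $w_1=w_2$ in $G$,

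$$
\int_G|\nabla w_1\cdot\nabla(\theta_\delta^1\theta_\delta^2)|\le\sum_{j=1}^2\int_{F_j}|\nabla w_j\cdot\nabla\theta^j_\delta|\to0.
$$

It follows that $\int_G(\nabla w_1\cdot\nabla\phi+\kappa^2w_1\phi)=0$. Subtracting this from (8) and using density, we arrive at

$$
\int_{F_1\setminus G}(\nabla w_1\cdot\nabla\phi+\kappa^2w_1\phi)=0\qquad(\phi\in H^1_0(\Omega)).
$$

Since $F_1$ is Lipschitz and $F_1\setminus G\subset K$, we can choose $\phi$ equal to $w_1$ on $F_1\setminus G$. Hence $w_1=0$ almost everywhere on this set, which contains the open set $L_2\setminus\overline{L_1}$.

But $w_1$ is analytic and not identically zero in the connected set $F_1$. Thus $L_2\subset\overline{L_1}$, and by symmetry $L_1\subset\overline{L_2}$. Each lens is the interior of its closure, so $L_1=L_2$. ∎

### 4.2. Lenses with a larger rate than the fluid

Let $r_1,r_2>r_f$, and let both lenses be connected. Their boundaries need only be continuous. We place the design region in the beam of a flat transducer, as in the experiments of [18].

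**Assumption 2.** We have $\Omega\subset\{x_d>0\}$, $\Gamma_n\subset\{x_d=0\}$ and $\psi\ge0$. There are an open set $\Sigma\subset\mathbb R^{d-1}$ and constants $H,\psi_0>0$ such that

$$
K\subset\Sigma\times(0,H)\subset\Omega,\qquad \Sigma\times\{0\}\subset\Gamma_n,\qquad\psi\ge\psi_0\ \text{ on }\Sigma\times\{0\}.
$$

As $s\downarrow-r_f$, the parameter $\eta=\sqrt{b_f(s+r_f)}/|s|$ tends to zero. The function $w_j=\eta s^2v_j(s)$ solves

$$
\int_\Omega(\alpha_j\nabla w_j\cdot\nabla\phi+w_j\phi)-\eta^2\frac{|s|}{c_f}\int_{\Gamma_a}w_j\phi=\eta\,\ell(\phi)\qquad(\phi\in V).\tag{13}
$$

Here $\alpha_j=\eta^2I$ in $F_j$, while $\alpha_j\ge\alpha_0I$ in $L_j$ with $\alpha_0>0$ independent of $\eta$.

By (3), the form in (13) is coercive for small $\eta$. Testing with the negative part of $w_j$ shows that $w_j\ge0$. Define

$$
q_j=\min_{x\in\overline{L_j}}x_d,\qquad\tau_j(x)=\min\{x_d,\ q_j+\operatorname{dist}(x,L_j)\}.
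$$

The function $\tau_j$ is the travel time from the plane $x_d=0$ if the fluid has speed one and the lens is crossed instantly. We first prove an upper bound for $w_j$ by Agmon's method of exponential weights [3].

**Lemma 4.2.** *For small $\eta$,*

$$
\|e^{\tau_j/\eta}w_j\|_{L^2(\Omega)}\le C\eta^{-1/4},\qquad\|w_j\|_{H^1(L_j)}\le C\eta^{1/4}e^{-q_j/\eta}.
$$

*Proof.* We omit the index $j$. Put $\nu=\eta^{-1}-1$ and $y=e^{\nu\tau}w$, and test (13) with $e^{2\nu\tau}w$. Since $\tau=0$ on $\Gamma_n$ and $\tau=q$ in $L$, this gives

$$
\int_\Omega\alpha\nabla y\cdot\nabla y+\int_Ly^2+\int_F(1-\eta^2\nu^2|\nabla\tau|^2)y^2-\eta^2\frac{|s|}{c_f}\int_{\Gamma_a}y^2=\eta\,\ell(y).
$$

As $|\nabla\tau|\le1$, the coefficient in the third integral is at least $1-(1-\eta)^2\ge\eta$. The term on $\Gamma_a$ is absorbed by means of (3). For

$$E=\eta^2\|y\|_V^2+\eta\|y\|^2_{L^2(\Omega)}+\|y\|^2_{H^1(L)},$$

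a second use of (3) yields

$$
E\le C\eta\,\|y\|_{L^2(\Omega)}^{1/2}\|y\|_V^{1/2}\le C\eta^{1/4}E^{1/2}.
$$

Thus $E\le C\eta^{1/2}$, which implies both bounds. ∎

For a bound in the opposite direction we pass to logarithms, as in Varadhan's asymptotics [21], and use Moser's test function [17]. Set

$$\Lambda=q_2+1,\qquad \tilde w=w_2+e^{-\Lambda/\eta},\qquad S_\eta=-\eta\log\tilde w.$$

**Lemma 4.3.** *Along a sequence $\eta\to0$, the functions $S_\eta$ converge in $L^2(\Omega)$ to a continuous function $S$ with $S\le q_2$ on $\overline{L_2}$.*

*Proof.* Test (13) with $\zeta/\tilde w$, where $\zeta\ge0$ is smooth. Since $0\le w_2/\tilde w\le1$, we obtain

$$
\eta^{-2}\int_\Omega\zeta\,\alpha_2\nabla S_\eta\cdot\nabla S_\eta+\eta\,\ell(\zeta e^{S_\eta/\eta})\le\int_\Omega\zeta-\eta^{-1}\int_\Omega\alpha_2\nabla S_\eta\cdot\nabla\zeta.\tag{14}
$$

The choice $\zeta=1$ gives

$$
\int_{F_2}|\nabla S_\eta|^2+\frac{\alpha_0}{\eta^2}\int_{L_2}|\nabla S_\eta|^2+\eta\psi_0\int_{\Sigma\times\{0\}}e^{S_\eta/\eta}\le|\Omega|.\tag{15}
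$$

Moreover $-\eta w_2\le S_\eta\le\Lambda$. By (15) and Lemma 4.2, $S_\eta$ is bounded in $V$. A subsequence converges to some $S$, weakly in $V$ and strongly in $L^2(\Omega)$ and $L^2(\partial\Omega)$.

Estimate (15) shows that $\nabla S=0$ in $L_2$. Since $e^t\ge t_+^2/2$, it also shows that $S\le0$ on $\Sigma\times\{0\}$.

For $0\le\zeta\in C_c^\infty(F_2)$, the last term in (14) is $O(\eta)$. Lower semicontinuity then gives $\int\zeta|\nabla S|^2\le\int\zeta$. As $\partial L_2$ has measure zero, $|\nabla S|\le1$ almost everywhere in $\Omega$.

Consequently $S$ is locally Lipschitz, and $S\le x_d$ in $\Sigma\times(0,H)$. It is constant on $\overline{L_2}$ because $L_2$ is connected. Evaluation at a lowest point of $\overline{L_2}$ completes the proof. ∎

**Proposition 3.** *Let Assumption 2 hold, and let $L_1,L_2$ be indistinguishable connected lenses with $r_1,r_2>r_f$. Then $L_1=L_2$.*

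*Proof.* Suppose $L_1\ne L_2$. We can number the lenses so that $q_2\le q_1$ and $G\ne F_1$. Indeed, if $q_2<q_1$, then $F_1$ meets $L_2$. If $q_1=q_2$, we use that $G$ cannot equal both $F_1$ and $F_2$.

Since $F_1$ is connected, the set $\gamma=\partial G\cap F_1$ is nonempty. It is contained in $\partial L_2$. It is also relatively open in $\partial L_2$, because the fluid side of a small graph neighborhood is connected.

*Step 1: $\gamma$ is flat.* By Theorem 3.4, $w_1=w_2$ in $G$. Hence

$$
\exp\big((\min\{\tau_1,\Lambda\}-S_\eta)/\eta\big)\le e^{\tau_1/\eta}w_1+1\quad\text{in }G.
$$

Using $t_+\le e^t$ and Lemma 4.2, we find

$$\|(\min\{\tau_1,\Lambda\}-S_\eta)_+\|_{L^2(G)}\le C\eta^{3/4}.$$

Thus $\min\{\tau_1,\Lambda\}\le S$ in $G$, and by continuity on $\gamma$. Lemma 4.3 now gives $\tau_1\le q_2$ on $\gamma$. Since $q_1+\operatorname{dist}(x,L_1)>q_2$ there, we conclude that $\gamma\subset\{x_d=q_2\}$.

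*Step 2: the second field is small on $\gamma$.* Fix $x^0\in\gamma$ and a ball $B\subset F_1$ centered at $x^0$ with $B\cap\partial L_2\subset\gamma$. The open upper half of $B$ meets $L_2$ but not $\partial L_2$, so it lies in $L_2$. The open lower half lies in $F_1\cap F_2$ and meets $G$, so it lies in $G$.

The traces of $w_1$ and $w_2$ therefore agree on $B_0=B\cap\{x_d=q_2\}$. The trace theorem in the upper half-ball and Lemma 4.2 give

$$
\|w_1\|_{L^2(B_0)}=\|w_2\|_{L^2(B_0)}\le C\eta^{1/4}e^{-q_2/\eta}.\tag{16}
$$

*Step 3: the first field is not small.* The closed vertical segment from $\Gamma_n$ to $x^0$ misses $\overline{L_1}$. Hence there is a cylinder $Z=B'\times(0,H')\subset F_1$ around it, where $B'\Subset\Sigma$ is a ball and $q_2<H'<H$.

Let $\varphi$ be the first Dirichlet eigenfunction of $B'$, with maximum $1$ and eigenvalue $\lambda_1$. With $\mu=(\eta^{-2}+\lambda_1)^{1/2}$, put

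$$
\underline w(x)=\psi_0\,\varphi(x')\,\frac{\sinh(\mu(H'-x_d))}{\eta\mu\cosh(\mu H')}.
$$

Then $\eta^2\Delta\underline w=\underline w$ in $Z$. On the base, $\eta^2\partial_n\underline w=\eta\psi_0\varphi\le\eta\psi$, and on the rest of $\partial Z$ we have $\underline w=0\le w_1$. Testing with $(\underline w-w_1)_+$, extended by zero, shows that $w_1\ge\underline w$ in $Z$.

Since $\mu=\eta^{-1}+O(\eta)$, it follows that $\|w_1\|_{L^2(B_0)}\ge C^{-1}e^{-q_2/\eta}$. For small $\eta$ this contradicts (16). ∎

### 4.3. The uniqueness theorem

The two limits combine into the main result.

**Theorem 4.4.** *Let two lenses, of possibly different materials, generate the same pressure in $D\times(0,T)$ for one pulse satisfying Assumption 1. More generally, let them be indistinguishable. Suppose that either*

1. *both lenses are Lipschitz and $r_1<r_f$, or*
2. *both lenses are connected, $r_1,r_2>r_f$, and Assumption 2 holds.*

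*Then $L_1=L_2$. If, in addition, the lens diffusivities $b_1,b_2$ are scalar constants, then $b_1=b_2$ and $c_1=c_2$.*

*In particular, under Assumption 2, one such pulse distinguishes the shapes of any two connected Lipschitz lenses whose relaxation rates differ from that of the fluid.*

*Proof.* The equality of the shapes follows from Propositions 2 and 3. Write $L=L_1=L_2$, and let $b_1,b_2$ be scalar constants. Fix $s>0$, put $a_j=c_j^2+b_js$, and suppose that $a_1<a_2$, say.

The function $v_1=v_1(s)$ maximizes $2\ell(\phi)-Q^1_s(\phi,\phi)$ over real $\phi\in V$, with maximal value $\ell(v_1)$. Inserting $\phi=v_2$ gives

$$
\ell(v_1)\ge\ell(v_2)+(a_2-a_1)\int_L|\nabla v_2|^2.
$$

By Theorem 3.4, $\ell(v_1)=\ell(v_2)$, so $\nabla v_2=0$ in $L$. The equation then gives $v_2=0$ in $L$. Thus $v_2$ solves the fluid equation in all of $\Omega$ and vanishes by analyticity. This contradicts $\ell\ne0$. Hence $a_1=a_2$ for every $s>0$. ∎

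**Corollary 4.5.** *Let Assumption 1 hold, and let $u_d$ be generated by a Lipschitz lens $L^\star$ whose relaxation rate is smaller than $r_f$. Among all Lipschitz lenses that admit a solution on $(0,T)$, the only shape that minimizes $J$ globally is $L^\star$.*

*Proof.* The minimum is $J(L^\star)=0$, and Theorem 4.4 applies to every lens with $J(L)=0$. ∎

**Remark 2.** The materials used in [18] have
$$r_l=3.025\cdot10^{14}\,\mathrm s^{-1}<r_f=3.75\cdot10^{14}\,\mathrm s^{-1}.$$
They fall under the first alternative, in which the profile $\psi$ may change sign, the transducer may be curved, and the lens may have several components.

### 4.4. Equal relaxation rates

For the class of materials considered here, the condition on the rates cannot be dropped. This follows from Tartar's change of variables, reported in [15].

**Proposition 4.** *Every ball $L$ with $\overline L\subset K$ carries a material with $r_l=r_f$ and $b_l\neq b_fI$ almost everywhere that leaves the pressure outside $L$ unchanged, for every excitation.*

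*Proof.* Take coordinates in which $L=\{|x|<\varrho\}$. For $x\in L\setminus\{0\}$, let $\Psi$ rotate $x$ in the $(x_1,x_2)$-plane through the angle $\log(\varrho/|x|)$. Elsewhere let $\Psi$ be the identity.

This map is bi-Lipschitz and preserves volume. Almost everywhere in $L$, its Jacobian matrix is a rotation times a nontrivial shear. Set

$$
b_l=b_f\,(D\Psi\,D\Psi^T)\circ\Psi^{-1},\qquad r_l=r_f,\qquad k_l=k_f.
$$

A change of variables in (2) shows that $u$ is a solution for the pure fluid if and only if $u\circ\Psi^{-1}$ is a solution with this lens. The two functions agree outside $L$. ∎

## 5. Conclusion and outlook

A mismatch between the relaxation rates of lens and fluid makes the lens shape identifiable from one nonlinear pulse. The proof first recovers the linear transfer function from the onset of the pulse, and then continues it to the point where one material degenerates. This is why rough interfaces and unknown rough materials can be admitted.

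Several questions are not settled here. For the nonlinear model at one fixed amplitude we need Assumption 1, so the unmodified tone burst of [18] is covered only through case (b). We make no assertion about homogeneous isotropic lenses with $r_l=r_f$, and we do not know whether Assumption 2 is necessary when $r_l>r_f$. Finally, the argument continues exact data to very large negative values of $s$. It provides no practical stability estimate, and it does not exclude non-global local minimizers of $J$.

## References

[1] S. Acosta and B. Palacios, *Simultaneous determination of wave speed, diffusivity and nonlinearity in the Westervelt equation using complex time-periodic solutions*, arXiv:2509.10718, 2025.

[2] S. Acosta, G. Uhlmann and J. Zhai, *Nonlinear ultrasound imaging modeled by a Westervelt equation*, SIAM J. Appl. Math., 82(2), 408–426, 2022.

[3] S. Agmon, *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*, Princeton University Press, 1982.

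[4] H. Ammari and F. Triki, *Identification of an inclusion in multifrequency electric impedance tomography*, Comm. Partial Differential Equations, 42(1), 159–177, 2017.

[5] L. de Branges, *Hilbert Spaces of Entire Functions*, Chapter 1, Prentice-Hall, 1968.

[6] D. Colton and R. Kress, *Inverse Acoustic and Electromagnetic Scattering Theory*, 3rd edition, Springer, 2013.

[7] A. Elayyan and V. Isakov, *On uniqueness of recovery of the discontinuous conductivity coefficient of a parabolic equation*, SIAM J. Math. Anal., 28(1), 49–59, 1997.

[8] A. Friedman and V. Isakov, *On the uniqueness in the inverse conductivity problem with one measurement*, Indiana Univ. Math. J., 38(3), 563–579, 1989.

[9] H. Garcke, S. Mitra and V. Nikolić, *A phase-field approach to shape and topology optimization of acoustic waves in dissipative media*, arXiv:2109.13239, 2021.

[10] J. A. Griepentrog and L. Recke, *Linear elliptic boundary value problems with non-smooth data: normal solvability on Sobolev–Campanato spaces*, Math. Nachr., 225, 39–74, 2001.

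[11] M. Ikehata and M. Kawashita, *On the reconstruction of inclusions in a heat conductive body from dynamical boundary data over a finite time interval*, Inverse Problems, 26, 095004, 2010.

[12] D. Jerison and C. Kenig, *The Neumann problem on Lipschitz domains*, Bull. Amer. Math. Soc., 4(2), 203–207, 1981.

[13] B. Kaltenbacher and W. Rundell, *On the simultaneous reconstruction of the nonlinearity coefficient and the sound speed in the Westervelt equation*, Inverse Problems, 39(10), 105001, 2023.

[14] B. Kaltenbacher and W. Rundell, *Nonlinearity parameter imaging in the frequency domain*, arXiv:2303.09796, 2023.

[15] R. Kohn and M. Vogelius, *Identification of an unknown conductivity by means of measurements at the boundary*, SIAM–AMS Proceedings, 14, 113–123, 1984.

[16] L. Li and Y. Zhang, *On inverse problems for a strongly damped wave equation on compact manifolds*, arXiv:2309.16182, 2023.

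[17] J. Moser, *On Harnack's theorem for elliptic differential equations*, Comm. Pure Appl. Math., 14, 577–591, 1961.

[18] M. Muhr, V. Nikolić, B. Wohlmuth and L. Wunderlich, *Isogeometric shape optimization for nonlinear ultrasound focusing*, arXiv:1712.05228, 2017.

[19] V. Nikolić and B. Kaltenbacher, *Sensitivity analysis for shape optimization of a focusing acoustic lens in lithotripsy*, Appl. Math. Optim., 76(2), 261–301, 2017.

[20] D. Qiu, S.-R. Fu and X. Xu, *Determination of a spatially varying viscosity coefficient in the Kelvin–Voigt equation*, arXiv:2612.04088, 2026.

[21] S. R. S. Varadhan, *On the behavior of the fundamental solution of the heat equation with variable coefficients*, Comm. Pure Appl. Math., 20, 431–455, 1967.

[22] G. Verchota, *Layer potentials and regularity for the Dirichlet problem for Laplace's equation in Lipschitz domains*, J. Funct. Anal., 59(3), 572–611, 1984.
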